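\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\title{Forward-backward algorithms with different inertial terms:\\ convergence for non-convex problems when the inertia tends to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\'aszl\'o proved the convergence of a forward-backward algorithm with two inertial parameters $\alpha_n,\beta_n$ for non-convex problems, leaving aside the case $\alpha_n\to1$. We treat this case for subanalytic objectives with a weakly convex non-smooth part, without restarts or safeguards. His step size condition remains sufficient once $2(1-|\alpha|)$ is replaced by $2(1-|\alpha_n|)-3/n$ and the step size is allowed to decrease. If the non-smooth part is convex, the smooth part is of class $C^2$ and $\lim\beta_n\in[0,\frac12]$, no Lipschitz constant is needed. For $\alpha_n=n/(n+a)$ with $a>3/2$ and step sizes $c/(n+a)$ with any $c>0$, every bounded sequence then has finite length and converges to a critical point. The constant $3/2$ is optimal for finite length, and constant step sizes can lead to cycles. We also obtain polynomial convergence rates. The proofs replace the Kurdyka-{\L}ojasiewicz inequality by an Euler-type inequality along discrete paths.
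\end{abstract}

\noindent{\bf Key words:} inertial proximal-gradient algorithm; non-convex optimization; vanishing damping; subanalytic function; abstract convergence theorem; convergence rate

\noindent{\bf AMS subject classifications:} 90C26; 90C30; 65K10

\section{Introduction}

Let $f:\R^m\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\ge0$. Let $g:\R^m\to\R$ have a locally Lipschitz gradient. We study the problem
\[
\inf_{x\in\R^m}F(x),\qquad F=f+g,
\]
by means of the algorithm of L\'aszl\'o \cite{L}, in which we let the step size vary. Given $x_{-1},x_0\in\R^m$, it reads
\[
\text{(PADISNO)}\qquad
\begin{cases}
y_n=x_n+\alpha_n(x_n-x_{n-1}),\\
z_n=x_n+\beta_n(x_n-x_{n-1}),\\
x_{n+1}\in\argmin\limits_{y\in\R^m}\Big\{f(y)+\ip{\nabla g(z_n)}{y-y_n}+\frac1{2s_n}\|y-y_n\|^2\Big\}.
\end{cases}
\]
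The minimizer exists and is unique when $s_n\rho<1$, in particular when $f$ is convex.

In \cite[Theorem 1]{L} the step size $s$ is constant, $\nabla g$ is $L$-Lipschitz, $F$ is bounded from below, and $\alpha_n\to\alpha$, $\beta_n\to\beta$. For convex $f$ the parameters are required to satisfy
\begin{equation}\label{old}
|\alpha|<1,\qquad 0<s<\frac{2(1-|\alpha|)}{L(2|\beta|+1)},
\end{equation}
and for non-convex $f$ the range shrinks to $|\alpha|<\frac12$. The conclusion is that $(x_n)$ converges to a critical point if a regularization of $F$ has the Kurdyka-{\L}ojasiewicz (KL) property at a cluster point. L\'aszl\'o points out that the case $\alpha_n\to1$, characteristic of FISTA \cite{BT}, is beyond his analysis. He also proposes dropping the Lipschitz assumption on $\nabla g$. We address both questions.

Our standing assumption on the parameters is
\begin{equation}\tag{P}
\boxed{\begin{gathered}
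\alpha_n\to\alpha\in(-1,1],\qquad \beta_n\to\beta\in\R,\qquad \frac{1-|\alpha_n|}{s_n}\to\mu\in(0,+\infty),\\
s_n>0,\qquad (s_n)\text{ is nonincreasing},\qquad (ns_n)\text{ is nondecreasing}.
\end{gathered}}
\end{equation}
We put $\nu=\lim 1/(ns_n)\in[0,+\infty)$. The relevant quantity will be
\[
2\mu-3\nu=\lim_{n\to\infty}\frac{2(1-|\alpha_n|)-3/n}{s_n}.
\]
For $\alpha_n=n/(n+a)$ and $s_n=c/(n+a)$ it equals $(2a-3)/c$.

Let us place this setting in the literature. The convergence theorems for non-convex inertial forward-backward methods in \cite{BCL,LFP,OCBP,WCP,WL} keep the inertia away from $1$. So does \cite{JLL}, which allows locally Lipschitz gradients when $f=0$. Nesterov's coefficients are used in \cite{LL}, but together with a monitoring step that enforces descent. For convex problems, the iterates of FISTA converge \cite{CD,BFN,JR}, although the associated flow can have infinite length \cite{Ryu}. For non-convex potentials, vanishing damping has been studied in continuous time in \cite{CEG,HJ}. Convergence of trajectories is proved in \cite{CEG} in dimension one. In \cite{HJ} it is proved under a {\L}ojasiewicz inequality, for damping of order $t^{-p}$ with $p$ small enough and potentials whose critical points are all global minima. We know of no earlier theorem giving convergence of the iterates of an unmodified forward-backward scheme with $\alpha_n\to1$ for general non-smooth, non-convex semi-algebraic objectives.

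We call $F$ \emph{subanalytic} if its graph is a subanalytic subset of $\R^{m+1}$. This holds if $f$ is semi-algebraic and $g$ is semi-algebraic or real analytic. Our two main results concern convergence and its rate.

\begin{theorem}\label{main}
Let $F$ be subanalytic, let {\rm(P)} hold, and let $(x_n)$ be a bounded sequence generated by PADISNO. Suppose that one of the following conditions is satisfied.
\begin{itemize}
\item[{\rm(A)}] $\nabla g$ is $L$-Lipschitz and $2\mu-3\nu>\rho+L(2|\beta|+1)$.
\item[{\rm(B)}] $\alpha=1$, $g$ is of class $C^2$, and $2\mu-3\nu>2\rho+2L\dist(\beta,[0,\frac12])$, where $L=\sup_n\|\nabla^2g(x_n)\|$.
\end{itemize}
Then $\sum_n\|x_{n+1}-x_n\|<+\infty$, the sequence converges to a critical point $x^*$ of $F$, and $F(x_n)\to F(x^*)$.
\end{theorem}

\begin{theorem}\label{rates}
Under the hypotheses of Theorem \ref{main} there are $\sigma,C>0$ such that, for all $n\ge1$,
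\[
F(x_n)-F(x^*)\le Cn^{-1-\sigma},\qquad \max\{\|x_n-x^*\|,\|y_n-x^*\|,\|z_n-x^*\|\}\le Cn^{-\sigma/2}.
\]
\end{theorem}

For a constant step size and $\rho=0$, condition (A) is exactly \eqref{old}. Under (B), with $f$ convex and $\beta\in[0,\frac12]$, the constant $L$ disappears and the only requirement is $2\mu>3\nu$. This range contains iPiano \cite{OCBP}, where $\beta=0$, and it relies on the two inertial terms being different. Our hypotheses on the problem are stronger than those of \cite{L} in two respects: subanalyticity replaces the KL property, and boundedness replaces the existence of a cluster point. Boundedness is automatic if $\dom f$ is bounded, and in case (A) also if $F$ is coercive.

\subsection{Motivating examples}

The following examples explain the form of the hypotheses. All their objectives are semi-algebraic and coercive.

\begin{example}[The bound in (B)]\label{ex1}
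Let $m=1$, $f=0$ and $g(x)=\frac h2x^2$ with $h>0$. Take $a,c>0$ and $\beta\in\R$ such that $a':=a+ch\beta\in(\frac12,\frac32]$, and set
\[
\alpha_n=1-\frac a{n+a'},\qquad\beta_n=\beta,\qquad s_n=\frac c{n+a'},\qquad x_{-1}=x_0=1.
\]
The algorithm becomes $(n+a')x_{n+1}=(2n+a'-ch)x_n-nx_{n-1}$. This is the recurrence of the normalized Laguerre polynomials, so $x_n=\mathcal L_n^{(a'-1)}(ch)/\mathcal L_n^{(a'-1)}(0)$. Fej\'er's formula \cite[Theorem 8.22.1]{Sz} gives constants $C>0$ and $\theta$ with
\[
x_n=Cn^{1/4-a'/2}\big(\cos(2\sqrt{chn}-\theta)+o(1)\big).
\]
Thus $x_n\to0$. The $j$-th half-oscillation has amplitude of order $j^{1/2-a'}$, so the length is infinite. Moreover $nF(x_n)\not\to0$.

For $\beta\le0$, the choice $h=L$, $a'=\frac32$ gives $2\mu-3\nu=2L|\beta|$. For $\beta>0$, every $a\in(\frac12,\frac32)$ is covered by taking $h$ small. Hence, for $\rho=0$, $\nu>0$ and $\beta\le\frac12$, the right-hand side in (B) cannot be lowered.
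\end{example}

\begin{example}[Failure of convergence]\label{ex2}
Let $m=2$, $a\in(\frac12,1]$, $c>0$ and $L=(2a-1)/c$. Take $f=0$ and $g(x)=\frac L2(\sqrt{1+\|x\|^2}-2)^2$, whose gradient is $L$-Lipschitz, and set
\[
\alpha_n=\frac{n+1}{n+1+a},\qquad\beta_n=0,\qquad s_n=\frac c{n+1+a}.
\]
Let $x_0$ minimize $g$, and let $x_0-x_{-1}$ be small with $\det(x_{-1},x_0)>0$. In inequality \eqref{descA} below we have $A_n=0$, so $g(x_n)\le E_0<g(0)$. The sequence is therefore bounded and stays away from $0$. Since $g$ is radial, $\det(x_n,x_{n+1})=\alpha_n\det(x_{n-1},x_n)$, and these determinants are of order $n^{-a}$. If $(x_n)$ converged, its polar angle would converge while having positive, non-summable increments. So $(x_n)$ does not converge.
\end{example}

\begin{example}[Constant step sizes and general $f$]\label{ex3}
Here we adapt the roots-of-unity cycles of \cite{GTD}. Identify $\R^2$ with $\mathbb C$ and put $\omega=\exp(2\pi i/K)$ and $B=4\sin^2(\pi/K)$. If $\alpha_n\to1$, $x_{n-1}=\omega^{n-1}$ and $x_n=\omega^n$, then $y_n=\omega^{n+1}(1+B\bar\omega+o(1))$. Note that $|\arg(u+v\bar\omega)|<\pi/K$ whenever $u>v>0$.

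(i) Fix any $s>0$ and take $K$ with $(1+s)B<s$. Let $f$ be the indicator function of the convex polygon with vertices $\omega^j$, and let $g=-\frac12\|\cdot\|^2$, $\beta_n=\alpha_n$, $s_n=s$. Then
\[
y_n-s\nabla g(z_n)-\omega^{n+1}=\omega^{n+1}\big(s+(1+s)B\bar\omega+o(1)\big)
\]
lies, for large $n$, in the normal cone of the polygon at $\omega^{n+1}$. Hence $x_{n+1}=\omega^{n+1}$. Started at a large index from two consecutive vertices, FISTA cycles forever.

(ii) Take $K=7$, so that $B<1$. Let $g=0$ and let $f$ be the indicator function of the seven vertices. The same cycle appears, whatever the step sizes. Weak convexity of $f$ therefore cannot simply be omitted.
\end{example}

\subsection{The organization of the paper}

Section 2 collects the tools we quote. Section 3 states the Euler-type inequality and an abstract convergence theorem, both proved in the Appendix. In Section 4 we verify the abstract hypotheses for PADISNO and obtain Theorem \ref{main}. Theorem \ref{rates} is proved in Section 5, and Section 6 specializes the results to explicit parameters. Section 7 lists what remains open.

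\section{Preliminaries}

We write $B_R$ for the closed ball of radius $R$ about the origin and $\partial$ for the limiting subdifferential. We have $\partial F=\partial f+\nabla g$, and $x$ is critical if $0\in\partial F(x)$. By weak convexity,
\begin{equation}\label{wc}
f(y)\ge f(x)+\ip{\zeta}{y-x}-\tfrac\rho2\|y-x\|^2\qquad(\zeta\in\partial f(x),\ y\in\R^m).
\end{equation}
Consequently, for each $R$ there is $C_R$ such that
\begin{equation}\label{W}
F(y)\ge F(x)+\ip{\xi}{y-x}-C_R\|y-x\|^2\qquad(x,y\in B_R,\ \xi\in\partial F(x)).
\end{equation}

We abbreviate ``globally subanalytic'' to \emph{definable} and use the following facts \cite{DM}.
\begin{itemize}
\item Semi-algebraic sets and bounded subanalytic sets are definable. So is every set obtained from definable sets by a first-order formula. A definable subset of $\R$ is a finite union of points and intervals.
\item Every definable family of nonempty sets has a definable selection.
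\item A bounded definable function on $(0,1)$ is given, for small $\tau>0$, by a convergent power series in $\tau^{1/l}$ for some integer $l\ge1$.
\end{itemize}

Helly's theorem says that a family of compact convex subsets of $\R^d$ has a common point if every $d+1$ of its members do. We also need the finiteness principle of Fefferman and Shvartsman.

\begin{theorem}[{\cite[Theorem 1.1]{FS}}]\label{FS}
There is $\gamma=\gamma(m)$ with the following property. Let $\Phi$ assign a nonempty compact convex subset of $\R^m$ to each point of a metric space, and let $\lambda>0$. If the restriction of $\Phi$ to every set of at most $2^m$ points has a $\lambda$-Lipschitz selection, then $\Phi$ has a $\gamma\lambda$-Lipschitz selection.
\end{theorem}

\section{Abstract convergence results}

In this section $F$ is any proper, lower semicontinuous, subanalytic function satisfying \eqref{W}. In particular $F$ is bounded from below on bounded sets.

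A quadratic form satisfies Euler's identity $\ip{\nabla F(x)}{x/2}=F(x)$. The next result provides a substitute for the vector field $x/2$ along an arbitrary discrete path.

\begin{theorem}[Euler-type inequality]\label{euler}
Let $R,\ep>0$ and $F_*\in\R$. There are $\kappa\in(0,\frac12]$ and $\tau_0>0$ with the following property. Let $0<\tau<\tau_0$ and $T\ge1$. For $0\le i\le T$, let $x_i\in B_R$ satisfy $F(x_i)\le F_*+\tau$, and let $\xi_i\in\partial F(x_i)$. Then there are $v_0,\dots,v_T\in\R^m$ such that
\begin{gather}
\|v_i\|\le\tau^\kappa,\qquad \ip{\xi_i}{v_i}\ge F(x_i)-F_*-\ep\tau-\ep\sqrt\tau\,\|\xi_i\|,\label{E1}\\
\sum_{i=1}^T\|v_i-v_{i-1}\|^2\le\Big(\frac12+\ep\Big)^2\sum_{i=1}^T\|x_i-x_{i-1}\|^2.\label{E2}
\end{gather}
\end{theorem}

\begin{remark}
At a single point with $F(x_i)=F_*+\tau$, \eqref{E1} is a {\L}ojasiewicz inequality. The additional information is \eqref{E2}, which is uniform in $T$. We obtain it by differentiating along arcs, as in the classical proof of the Bochnak-{\L}ojasiewicz inequality (see \cite[Lemma 4.3]{KMP}), but for many points at once. We then pass to long paths by Theorem \ref{FS}, using a Helly-type refinement of convex sets borrowed from \cite[Section 3]{FS}. For a different use of Lipschitz geometry in the study of vanishing step sizes, see \cite{LS}.
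\end{remark}

Let $(s_n)$ be positive and nonincreasing, with $(ns_n)$ nondecreasing, and let $\nu=\lim1/(ns_n)$. Consider a sequence $(x_n)$, its increments $d_n=x_n-x_{n-1}$, subgradients $\xi_n\in\partial F(x_n)$ and real numbers $E_n$. We require that, for some constants $A>\nu$ and $b>0$ and all large $n$,
\begin{itemize}
\item[(H1)] $A\|d_{n+1}\|^2\le E_n-E_{n+1}$;
\item[(H2)] $0\le s_n\big(E_{n+1}-F(x_{n+1})\big)\le\frac12\|d_{n+1}\|^2+b\sqrt{s_n}\,(E_n-E_{n+1})$;
\item[(H3)] $s_n\|\xi_{n+1}\|^2\le b(E_{n-1}-E_{n+1})$;
\item[(H4)] $\|d_{n+1}-d_n+s_n\xi_{n+1}\|\le bs_n(\|d_n\|+\|d_{n+1}\|)$.
\end{itemize}

\begin{theorem}\label{abstract}
If $(x_n)$ is bounded and {\rm(H1)--(H4)} hold, then $(x_n)$ converges to a critical point $x^*$ of $F$ and $F(x_n)\to F(x^*)$. Moreover, for some $\sigma>0$,
\[
0\le E_n-F(x^*)=O(n^{-1-\sigma}),\qquad\sum_{k>n}\|d_k\|=O(n^{-\sigma/2}).
\]
\end{theorem}

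\begin{remark}
For constant $s_n$, (H1) and (H3) play the role of the sufficient decrease and relative error conditions of \cite{ABS,L}. Combined with the KL inequality, such conditions give decay in terms of $\sum_{k\le n}s_k$, which may grow only like $\log n$. We instead test the second-order relation (H4) against the vectors $v_i$, as in the virial identity of mechanics. This shows that, as long as the energy is not very small, on average at least about half of it is kinetic, and this part is dissipated by (H1).
\end{remark}

\section{The convergence of the numerical scheme}

Let $(x_n)$ be generated by PADISNO under (P). The optimality condition gives $\zeta_{n+1}\in\partial f(x_{n+1})$ such that
\begin{equation}\label{opt}
d_{n+1}=\alpha_nd_n-s_nu_{n+1},\qquad u_{n+1}=\zeta_{n+1}+\nabla g(z_n).
\end{equation}
From (P) we have, for $n\ge1$,
\begin{equation}\label{step}
0\le\frac1{s_{n+1}}-\frac1{s_n}\le\frac1{ns_n}\to\nu,\qquad |1-\alpha_n|=O(s_n).
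\end{equation}
If $\alpha=1$ then $s_n\to0$. Otherwise $\inf s_n>0$.

The first lemma follows the descent estimate of \cite{L}, but retains a square that is discarded there.

\begin{lemma}\label{lemA}
In case {\rm(A)}, the numbers $E_n=F(x_n)+\frac12\big(|\alpha_n|/s_n+L|\beta_n|\big)\|d_n\|^2$ satisfy {\rm(H1)}, {\rm(H2)} and, for large $n$,
\begin{equation}\label{ubound}
s_n\|u_{n+1}\|^2\le b(E_{n-1}-E_{n+1}).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_n\in\dom f$, which is true for $n\ge1$. By \eqref{wc} and the Lipschitz continuity of $\nabla g$,
\[
F(x_{n+1})-F(x_n)\le\ip{u_{n+1}}{d_{n+1}}+\frac{\rho+L}2\|d_{n+1}\|^2+\frac{L|\beta_n|}2\big(\|d_n\|^2+\|d_{n+1}\|^2\big).
\]
By \eqref{opt},
\[
s_n\ip{u_{n+1}}{d_{n+1}}=-\|d_{n+1}\|^2+\frac{|\alpha_n|}2\big(\|d_n\|^2+\|d_{n+1}\|^2-\|d_{n+1}-\sgn(\alpha_n)d_n\|^2\big).
\]
Therefore
\begin{equation}\label{descA}
E_n-E_{n+1}\ge A_n\|d_{n+1}\|^2+\frac{|\alpha_n|}{2s_n}\|d_{n+1}-\sgn(\alpha_n)d_n\|^2,
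\end{equation}
where
\[
2A_n=\frac{2-|\alpha_n|}{s_n}-\frac{|\alpha_{n+1}|}{s_{n+1}}-\rho-L(1+|\beta_n|+|\beta_{n+1}|).
\]
By \eqref{step} and (A), $\liminf2A_n\ge2\mu-\nu-\rho-L(2|\beta|+1)>2\nu$. This gives (H1) with some $A>\nu$. The coefficient of $\|d_{n+1}\|^2$ in $E_{n+1}$ is at most $1/(2s_n)+O(1)$, so (H2) follows from (H1).

If $\inf s_n>0$, then \eqref{ubound} follows from \eqref{opt} and (H1). If $\alpha=1$, it follows from \eqref{descA}, \eqref{step} and
\[
s_n\|u_{n+1}\|^2\le\frac2{s_n}\|d_{n+1}-d_n\|^2+\frac{2(1-\alpha_n)^2}{s_n}\|d_n\|^2.\qedhere
\]
\end{proof}

This proof does not use boundedness. Since $F(x_n)\le E_n$, it shows that $(x_n)$ is bounded in case (A) when $F$ is coercive. For case (B) we first prove that the increments vanish.

\begin{lemma}\label{small}
If $\alpha=1$ and $(x_n)$ is bounded, then $d_n\to0$.
\end{lemma}

\begin{proof}
Given $\ep>0$, choose a finite $\ep$-net $Y$ of $\{x_n:n\ge1\}$ contained in this set. Comparing $x_{n+1}$ with a nearest point of $Y$ in the minimization that defines $x_{n+1}$, we get $s_nf(x_{n+1})\le s_n\max_Yf+C\ep$, with $C$ independent of $n$ and $\ep$. As $f$ is bounded from below on bounded sets, $s_nf(x_{n+1})\to0$. Hence also $s_nf(x_n)\to0$. By \eqref{wc} and \eqref{opt},
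\[
\ip{d_{n+1}-\alpha_nd_n}{d_{n+1}}\le s_n\big(f(x_n)-f(x_{n+1})\big)+O(s_n)=o(1),
\]
and so $\|d_{n+1}\|^2+\|d_{n+1}-d_n\|^2\le\|d_n\|^2+o(1)$.

Let $\|d_{n_j}\|\to\delta:=\limsup\|d_n\|$. The last inequality forces $\|d_{n_j-1}\|\to\delta$ and $d_{n_j}-d_{n_j-1}\to0$. By induction, $d_{n_j}-d_{n_j-k}\to0$ for every fixed $k$. Thus $\|x_{n_j}-x_{n_j-k}\|\to k\delta$ for every $k$, and boundedness gives $\delta=0$.
\end{proof}

In the next proof we use the monotonicity of $\partial f+\rho I$ to move the effective evaluation point of $\nabla g$ towards the midpoint of $[x_n,x_{n+1}]$. The resulting cross term is of the kind familiar from Hessian-driven damping \cite{AABR}.

\begin{lemma}\label{lemB}
In case {\rm(B)} there is $\lambda\in[0,\frac12)$ such that the numbers
\[
E_n=F(x_n)+\frac1{2s_{n-1}}\|d_n\|^2-\lambda\ip{u_n}{d_n}+\frac{s_{n-1}}4\|u_n\|^2
\]
satisfy {\rm(H1)}, {\rm(H2)} and \eqref{ubound}.
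\end{lemma}

\begin{proof}
By (B) we can choose $\lambda\in[0,\frac12)$ with
\[
A':=\mu-\frac\nu2-\Big(\frac12+\lambda\Big)\rho-L\Big|\frac12-\beta-\lambda\Big|>\nu.
\]
From \eqref{wc} we have $f(x_{n+1})-f(x_n)\le\ip{\zeta_{n+1}}{d_{n+1}}+\frac\rho2\|d_{n+1}\|^2$ and $0\le\ip{\zeta_{n+1}-\zeta_n}{d_{n+1}}+\rho\|d_{n+1}\|^2$. Adding $\lambda$ times the second inequality to the first gives
\[
F(x_{n+1})-F(x_n)\le\ip{(1+\lambda)u_{n+1}-\lambda u_n}{d_{n+1}}+\Big(\frac12+\lambda\Big)\rho\|d_{n+1}\|^2+R_n,
\]
where
\[
R_n=g(x_{n+1})-g(x_n)-\ip{(1+\lambda)\nabla g(z_n)-\lambda\nabla g(z_{n-1})}{d_{n+1}}.
\]
Relation \eqref{opt} yields the identities
\[
\ip{u_{n+1}}{d_{n+1}}=\frac{\alpha_n^2\|d_n\|^2-\|d_{n+1}\|^2}{2s_n}-\frac{s_n}2\|u_{n+1}\|^2,\qquad
\ip{u_n}{d_{n+1}}=\alpha_n\ip{u_n}{d_n}-s_n\ip{u_n}{u_{n+1}}.
\]
Put $W_n=s_n\|u_{n+1}\|^2+s_{n-1}\|u_n\|^2$, so that $s_n\ip{u_n}{u_{n+1}}\le W_n/2$. We obtain
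\begin{equation}\label{descB}
\begin{aligned}
E_n-E_{n+1}\ge{}&\frac12\Big(\frac1{s_{n-1}}-\frac{\alpha_n^2}{s_n}\Big)\|d_n\|^2+\Big(\frac14-\frac\lambda2\Big)W_n\\
&-\lambda(1-\alpha_n)\ip{u_n}{d_n}-\Big(\frac12+\lambda\Big)\rho\|d_{n+1}\|^2-R_n.
\end{aligned}
\end{equation}
By \eqref{step}, the coefficient of $\|d_n\|^2$ is bounded and has lower limit at least $\mu-\nu/2$.

Let $Q_n=(\|d_{n+1}\|^2+W_n)^{1/2}$. Since $s_n\to0$, both $s_nu_{n+1}$ and $s_{n-1}u_n$ are $o(Q_n)$. By \eqref{opt}, both $d_n$ and $d_{n-1}$ therefore equal $d_{n+1}+o(Q_n)$. It follows that $(1-\alpha_n)\ip{u_n}{d_n}=o(Q_n^2)$ and
\[
z_n-x_n=\beta d_{n+1}+o(Q_n),\qquad z_{n-1}-x_n=(\beta-1)d_{n+1}+o(Q_n).
\]
These two vectors and $d_{n+1}$ tend to $0$ by Lemma \ref{small}, and $\nabla^2g$ is uniformly continuous on bounded sets. Taylor expansion at $x_n$ thus gives
\[
R_n=\Big(\frac12-\beta-\lambda\Big)\ip{\nabla^2g(x_n)d_{n+1}}{d_{n+1}}+o(Q_n^2).
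\]
Fix $A\in(\nu,A')$. For large $n$, \eqref{descB} now implies
\[
E_n-E_{n+1}\ge A\|d_{n+1}\|^2+\frac{1-2\lambda}8W_n,
\]
which contains (H1) and \eqref{ubound}. Finally, $E_{n+1}\ge F(x_{n+1})$ because $\lambda^2<\frac12$, and
\[
s_n\big(E_{n+1}-F(x_{n+1})\big)\le\tfrac12\|d_{n+1}\|^2+\sqrt{s_nW_n}\,\|d_{n+1}\|+s_nW_n.
\]
This proves (H2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\xi_{n+1}=\zeta_{n+1}+\nabla g(x_{n+1})\in\partial F(x_{n+1})$. Since $\nabla g$ is Lipschitz on bounded sets,
\[
\|\xi_{n+1}-u_{n+1}\|=\|\nabla g(x_{n+1})-\nabla g(z_n)\|\le C(\|d_n\|+\|d_{n+1}\|).
\]
Lemma \ref{lemA} or Lemma \ref{lemB} provides (H1), (H2) and \eqref{ubound}. Then (H3) follows from \eqref{ubound}, (H1) and the last estimate. Also
\[
d_{n+1}-d_n+s_n\xi_{n+1}=(\alpha_n-1)d_n+s_n(\xi_{n+1}-u_{n+1}),
\]
so (H4) follows from \eqref{step}. Theorem \ref{abstract} now applies.
\end{proof}

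\section{Convergence rates for the numerical scheme}

\begin{proof}[Proof of Theorem \ref{rates}]
We have just checked the hypotheses of Theorem \ref{abstract}. Since $F(x_n)\le E_n$, it gives the bound on the values. It also gives $\|x_n-x^*\|\le\sum_{k>n}\|d_k\|=O(n^{-\sigma/2})$ and $\|d_n\|=O(n^{-\sigma/2})$. The bounds for $y_n$ and $z_n$ follow because $(\alpha_n)$ and $(\beta_n)$ are bounded.
\end{proof}

\section{Applications}

\begin{corollary}\label{cor}
Let $f$ be convex, $g$ of class $C^2$ and $F$ subanalytic. Let $\beta_n\to\beta\in[0,\frac12]$, let $c>0$ be arbitrary, and take either
\[
\alpha_n=\frac n{n+a},\quad s_n=\frac c{n+a}\qquad\text{with }a>\frac32,
\]
or
\[
\alpha_n=1-\frac a{(n+1)^p},\quad s_n=\frac c{(n+1)^p}\qquad\text{with }a>0,\ 0<p<1.
\]
Then every bounded sequence generated by PADISNO has finite length and converges to a critical point of $F$, at the rates of Theorem \ref{rates}. With the first schedule, the same holds for the FISTA choice $\beta_n=\alpha_n$ if $\nabla g$ is $L$-Lipschitz and $cL<2a-3$.
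\end{corollary}

\begin{proof}
Both schedules satisfy (P), with $2\mu-3\nu$ equal to $(2a-3)/c$ and $2a/c$, respectively. Apply case (B).
\end{proof}

For instance, the non-convex misfit $g(x)=\sum_i\log(1+(Mx-w)_i^2)$ used for image restoration in \cite{L}, with blur matrix $M$ and observed image $w$, is real analytic. With any closed convex semi-algebraic regularizer of bounded domain, Corollary \ref{cor} gives convergence from every starting point, and the parameters do not depend on the data. The $\ell_0$ regularizer of \cite{L} is not weakly convex and is not covered.

\section{Conclusions}

For subanalytic problems with a weakly convex non-smooth part, the convergence theorem of \cite{L} extends to inertial parameters tending to one, up to the Nesterov scale $1-\alpha_n\sim a/n$. The step sizes must then decrease, and we do not claim acceleration. For convex $f$, $g$ of class $C^2$ and $\beta\le\frac12$, the condition we obtain at that scale is optimal for finite length.

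Three questions are not settled here. The first is the best constant in (B) for $\beta>\frac12$. The second is whether convergence, without finite length, persists for $1<a\le\frac32$. The third is the size of the exponent $\sigma$, which our proof does not make explicit.

\appendix
\section{Proofs of the abstract convergence results}

\subsection{Finite configurations}

Fix $R,\ep,F_*$ and an integer $J\ge1$. For $\tau\in(0,1)$ put
\[
q_k=\frac k{2J}\quad(0\le k\le J),\qquad r_0=+\infty,\qquad r_k=\tau^{q_k}\quad(1\le k\le J),\qquad r_{J+1}=0.
\]
We call $(x,v)$ and $(x',v')$ \emph{compatible} if, for every $k\in\{0,\dots,J\}$ with $\|x-x'\|\le r_k$,
\begin{equation}\label{comp}
\|v-v'-q_k(x-x')\|\le\frac1J\max\{\|x-x'\|,r_{k+1}\}.
\end{equation}
This condition is closed and convex in $(v,v')$. Taking the largest such $k$ shows that
\begin{equation}\label{lip}
\|v-v'\|\le\Big(\frac12+\frac1J\Big)\|x-x'\|.
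\end{equation}

The set $\Sigma=\{(x,F(x)-F_*):x\in B_R,\ F(x)\le F_*+1\}$ is bounded and subanalytic, hence definable. Let $\mathcal D_\tau$ consist of the triples $(x,0,0)$ with $x\in B_R$, together with the triples $(x,\phi,\xi)$ such that $(x,\phi)\in\Sigma$, $\phi\le\tau$ and
\begin{equation}\label{prox}
\phi'\ge\phi+\ip\xi{x'-x}-C_R\|x'-x\|^2\qquad\text{for all }(x',\phi')\in\Sigma.
\end{equation}
The family $(\mathcal D_\tau)$ is definable. By \eqref{W}, $\mathcal D_\tau$ contains the triples $(x_i,F(x_i)-F_*,\xi_i)$ of Theorem \ref{euler}.

\begin{lemma}\label{finite}
For every $N$ there are $\kappa\in(0,\frac12]$ and $\tau_0>0$ with the following property. If $0<\tau<\tau_0$ and $(x_i,\phi_i,\xi_i)\in\mathcal D_\tau$ for $1\le i\le N$, then there are $v_i$ with $\|v_i\|\le\tau^\kappa$ such that the pairs $(x_i,v_i)$ are pairwise compatible and
\begin{equation}\label{half}
\ip{\xi_i}{v_i}\ge\phi_i-\ep\tau-\ep\sqrt\tau\,\|\xi_i\|.
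\end{equation}
\end{lemma}

\begin{proof}
For $w\in\mathcal D_\tau^N$, consider the infimum of $\max_i\|v_i\|$ over all pairwise compatible families satisfying \eqref{half}, with $\inf\emptyset=+\infty$. Let $h(\tau,w)$ be the minimum of this number and $1$. Both $h$ and $M(\tau)=\sup_wh(\tau,w)$ are definable. Choose a definable curve $w(\tau)\in\mathcal D_\tau^N$ with $h(\tau,w(\tau))\ge M(\tau)/2$. For small $\tau$, each of its $N$ triples is of one fixed kind among the two above. The bounded functions $x_i(\tau)$ and $\phi_i(\tau)$ are convergent series in $\tau^{1/l}$, for a common $l$. Write
\[
x_i(\tau)=\sum_{\theta\ge0}c_{i,\theta}\tau^\theta\qquad\text{and define}\qquad v_i(\tau)=\sum_{\theta>0}\min\{\theta,\tfrac12\}\,c_{i,\theta}\tau^\theta.
\]
Then $v_i=O(\tau^{1/l})$ and $v_i=\tau x_i'+o(\sqrt\tau)$. We show that these vectors are admissible for small $\tau$.

\emph{Inequality \eqref{half}.} It is trivial for triples of the first kind. For the second kind, \eqref{prox} shows that
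\[
t\mapsto\phi_i(t)-\ip{\xi_i(\tau)}{x_i(t)}+C_R\|x_i(t)-x_i(\tau)\|^2
\]
has a local minimum at $t=\tau$. Hence $\phi_i'=\ip{\xi_i}{x_i'}$. If $\phi_i=O(\tau)$, its series gives $\tau\phi_i'-\phi_i=o(\tau)$. Otherwise $\phi_i\sim c\tau^\theta$ with $0\le\theta<1$, and $c<0$ because $\phi_i\le\tau$. In that case $\tau\phi_i'-\phi_i\sim(\theta-1)c\tau^\theta>0$. In both cases $\ip{\xi_i}{\tau x_i'}\ge\phi_i-o(\tau)$, and \eqref{half} follows.

\emph{Compatibility.} If $x_i\equiv x_j$, then $v_i\equiv v_j$. Otherwise let $\theta$ be the leading exponent of $x_i-x_j$, so that
\[
v_i-v_j=\min\{\theta,\tfrac12\}(x_i-x_j)+o(\|x_i-x_j\|).
\]
Fix $k$. If $\theta<q_k$, then $\|x_i-x_j\|>r_k$ for small $\tau$, and there is nothing to check. If $k<J$ and $\theta>q_{k+1}$, the left side of \eqref{comp} is $O(\tau^\theta)=o(r_{k+1})$. In the remaining cases $|\min\{\theta,\frac12\}-q_k|\le\frac1{2J}$, and \eqref{comp} again holds.

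Consequently $M(\tau)=O(\tau^{1/l})$. With $\kappa=1/(2l)$ we get $M(\tau)<\tau^\kappa<1$ for small $\tau$, which is the assertion.
\end{proof}

\subsection{Proof of Theorem \ref{euler}}

A direct application of Theorem \ref{FS} would lose the factor $\gamma$ in \eqref{E2}. We apply it separately on $J+1$ ranges of scales, in such a way that the resulting errors are orthogonal.

Choose $J$ with $(1+4\gamma\sqrt{J+1})/J\le\ep$. Define $N_0=2$ and $N_{k+1}=N_k+(mN_k+1)2^m$, and take $\kappa,\tau_0$ from Lemma \ref{finite} with $N=N_{J+1}$. Extend $i\mapsto x_i$ to a path $x:[0,T]\to B_R$ that is affine between consecutive integers. For an integer $t=i$, let $\Gamma_{J+1}(t)$ be the set of vectors satisfying \eqref{E1}. For all other $t$, let $\Gamma_{J+1}(t)=B_{\tau^\kappa}$.

A \emph{compatible selection} of a set-valued map $\Gamma$ on a finite set $S\subset[0,T]$ is a family $v_t\in\Gamma(t)$, $t\in S$, for which the pairs $(x(t),v_t)$ are pairwise compatible. By Lemma \ref{finite}, $\Gamma_{J+1}$ has one on every set of at most $N_{J+1}$ points.

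\medskip\noindent{\bf Step I. Refinement.}
For $k=J,\dots,0$ define $\Gamma_k(t)$ as the set of $v\in\Gamma_{k+1}(t)$ with the following property: on every set $S'\ni t$ of at most $2^m+1$ points, $\Gamma_{k+1}$ has a compatible selection with $v_t=v$. These sets are compact and convex. We claim that $\Gamma_k$ has a compatible selection on every set $S$ of at most $N_k$ points.

Assume this for $k+1$. For $t\in S$ and $S'\ni t$ as above, consider the compatible selections of $\Gamma_{k+1}$ on $S$ whose value at $t$ extends to a compatible selection on $S'$. They form a compact convex subset of $(\R^m)^S$. Any $mN_k+1$ of these subsets involve at most $N_{k+1}$ points in total, so they intersect. By Helly's theorem all of them intersect, which proves the claim. In particular every $\Gamma_k(t)$ is nonempty.

\medskip\noindent{\bf Step II. Grids.}
Fix $\delta>0$, let $\ell(t)=\int_0^t(\|\dot x\|+\delta)$, and give $[0,T]$ the metric $|\ell(t)-\ell(t')|$. For $0\le k\le J$, let the grid $G_k$ divide $[0,T]$ into $2^j$ cells of equal $\ell$-length, where $j\ge0$ is the least integer with $2^{-j}\ell(T)\le r_k$. Put $G_{J+1}=G_J\cup\{0,1,\dots,T\}$. The grids are nested, and $G_0=\{0,T\}$.

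Suppose that $G_{k+1}\ne G_k$ and that $t\ne t'$ are points of $G_{k+1}$ in one closed cell of $G_k$. Then $\|x(t)-x(t')\|\le|\ell(t)-\ell(t')|\le r_k$ and $|\ell(t)-\ell(t')|\ge r_{k+1}/2$. By \eqref{comp}, compatible values at $t$ and $t'$ satisfy
\begin{equation}\label{band}
\big\|(v_t-q_kx(t))-(v_{t'}-q_kx(t'))\big\|\le\frac2J|\ell(t)-\ell(t')|.
\end{equation}
Let $P_k$ be the orthogonal projection in $L^2(0,T)$ onto the functions that are constant on the cells of $G_k$. Note that $P_{J+1}\dot x=\dot x$.

\medskip\noindent{\bf Step III. Construction.}
We construct continuous maps $V_k$, affine on the cells of $G_k$, with $V_k(t)\in\Gamma_k(t)$ for $t\in G_k$. They will satisfy
\begin{equation}\label{mart}
\dot V_{k+1}=\dot V_k+q_k(P_{k+1}-P_k)\dot x+w_k,\qquad w_k=(P_{k+1}-P_k)w_k,\qquad\|w_k\|_{L^2}\le\frac{4\gamma}J\|\dot\ell\|_{L^2}.
\end{equation}
Let $V_0$ interpolate a compatible selection of $\Gamma_0$ on $\{0,T\}$. By \eqref{lip}, $\|\dot V_0\|_{L^2}\le(\frac12+\frac1J)\|P_0\dot x\|_{L^2}$.

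If $G_{k+1}=G_k$, put $V_{k+1}=V_k$ and $w_k=0$. Otherwise, let $[t_0,t_1]$ be a cell of $G_k$. For $j\in\{0,1\}$, consider on $G_{k+1}\cap[t_0,t_1]$ the set-valued map
\[
\Phi_j(t_j)=\{V_k(t_j)-q_kx(t_j)\},\qquad\Phi_j(t)=\Gamma_{k+1}(t)-q_kx(t)\quad(t\ne t_j).
\]
Since $V_k(t_j)\in\Gamma_k(t_j)$, inequality \eqref{band} shows that $\Phi_j$ has a $(2/J)$-Lipschitz selection on every set of at most $2^m$ points. Theorem \ref{FS} yields a $(2\gamma/J)$-Lipschitz selection $\psi_j$. With $\chi(t)=(t-t_0)/(t_1-t_0)$, define
\[
V_{k+1}(t)=q_kx(t)+(1-\chi(t))\psi_0(t)+\chi(t)\psi_1(t)\qquad(t\in G_{k+1}\cap[t_0,t_1]).
\]
This point lies in $\Gamma_{k+1}(t)$ by convexity, and it equals $V_k(t)$ at $t_0$ and $t_1$. The definitions on adjacent cells therefore agree. At the points of $G_{k+1}\cap[t_0,t_1]$ we have
\[
V_{k+1}=V_k+q_k\big(x-(1-\chi)x(t_0)-\chi x(t_1)\big)+U,\qquad U=(1-\chi)(\psi_0-\psi_0(t_0))+\chi(\psi_1-\psi_1(t_1)).
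\]
Let $w_k$ be the derivative of the piecewise affine interpolant of $U$ on $G_{k+1}$. As $U$ vanishes on $G_k$, the first two relations in \eqref{mart} hold. For consecutive points $t<t'$ of $G_{k+1}$ in $[t_0,t_1]$, the Lipschitz bounds on $\psi_0$ and $\psi_1$ give
\[
\|U(t')-U(t)\|\le\frac{2\gamma}J\Big(\ell(t')-\ell(t)+\frac{t'-t}{t_1-t_0}\big(\ell(t_1)-\ell(t_0)\big)\Big).
\]
That is, $\|w_k\|\le\frac{2\gamma}J(P_{k+1}\dot\ell+P_k\dot\ell)$ almost everywhere. This proves the third relation.

\medskip\noindent{\bf Step IV. Summation.}
The projections $P_0$ and $P_{k+1}-P_k$, $0\le k\le J$, have mutually orthogonal ranges, and $q_k\le\frac12$. Summing \eqref{mart}, we obtain
\[
\|\dot V_{J+1}\|_{L^2}\le\Big(\frac12+\frac1J\Big)\|\dot x\|_{L^2}+\frac{4\gamma\sqrt{J+1}}J\|\dot\ell\|_{L^2}\le\Big(\frac12+\ep\Big)\|\dot x\|_{L^2}+\ep\delta\sqrt T.
\]
The vectors $v_i=V_{J+1}(i)$ satisfy \eqref{E1}. Moreover $\sum\|v_i-v_{i-1}\|^2\le\|\dot V_{J+1}\|_{L^2}^2$, while $\|\dot x\|_{L^2}^2=\sum\|x_i-x_{i-1}\|^2$. Letting $\delta\to0$ and using the compactness of the sets $\Gamma_{J+1}(i)$ gives \eqref{E2}.\qed

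\subsection{Proof of Theorem \ref{abstract}}

Let all $x_n$ lie in $B_{R-1}$. By (H1) and (H2), $(E_n)$ is eventually nonincreasing and bounded from below. Let $F_*$ be its limit and put $e_n=E_n-F_*$. Throughout, $n$ is large.

\medskip\noindent{\bf Step I. Choice of constants.}
As $A>\nu$, there are $1<r<r'$ such that $As_k\ge r'/k$ for large $k$. Choose $\eta\in(0,1)$ with $r\log(1+\eta)+r/r'<1$. For $0<\ep\le\eta/4$ put
\[
\vartheta=\frac{r\log(1+\eta)}{r'\log\frac{1+\eta-\ep}{1+\ep}}.
\]
Since $\vartheta\to r/r'$ as $\ep\to0$, we can fix $\ep$ so small that
\begin{equation}\label{choice}
r\log(1+\eta)+(1+\ep)\vartheta+\ep+\ep\sqrt{2bA\vartheta}<1.
\end{equation}
Let $\kappa,\tau_0$ be given by Theorem \ref{euler} for $R,\ep,F_*$.

\medskip\noindent{\bf Step II. Decay of the energy.}
Put $n'=\lceil(1+\eta)n\rceil\le2n$. We claim that, for all large $n$,
\begin{equation}\label{rec}
e_{n'}\le\max\{(n/n')^re_n,\ n^{-1-\kappa}\}.
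\end{equation}
Suppose that this fails for arbitrarily large $n$. For such $n$ put $\tau=e_n$ and $D=e_n-e_{n'}$. Then
\begin{equation}\label{fail}
n^{-1-\kappa}<\tau<\tau_0,\qquad \frac D\tau\le r\log\frac{n'}n=r\log(1+\eta)+o(1),\qquad\sum_{k=n+1}^{n'}\|d_k\|^2\le\frac DA.
\end{equation}
By the last inequality and $D\le\tau$, there are integers $p\in(n,n+\ep n]$ and $p'\in(n'-\ep n,n']$ with $\|d_p\|+\|d_{p'}\|=O(\sqrt{\tau/n})$. In the rest of this step, all sums run over $p\le k<p'$. Put $S=\sum s_k$. Since $s_n/2\le s_k\le s_n$, $p'-p\ge\eta n/2$ and $As_k\ge r'/k$, we have
\begin{equation}\label{S}
S\ge\frac{\eta ns_n}4,\qquad AS\ge r'\log\frac{1+\eta-\ep}{1+\ep},\qquad\text{and hence}\qquad\frac D{AS\tau}\le\vartheta+o(1).
\end{equation}

For $p\le k\le p'$ we have $F(x_k)\le E_k\le F_*+\tau$. Theorem \ref{euler} thus provides vectors $v_p,\dots,v_{p'}$ for the path $x_p,\dots,x_{p'}$. We estimate $X=\sum s_k\ip{\xi_{k+1}}{v_{k+1}}$ from both sides.

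By (H4) and summation by parts,
\[
X\le\sum\ip{d_k}{v_{k+1}-v_k}+\ip{d_p}{v_p}-\ip{d_{p'}}{v_{p'}}+b\tau^\kappa\sum s_k(\|d_k\|+\|d_{k+1}\|).
\]
The Cauchy-Schwarz inequality, \eqref{E2} and \eqref{fail} give
\[
X\le\Big(\frac12+\ep\Big)\frac DA+O\Big(\tau^\kappa\sqrt{\tau/n}\,(1+ns_n)\Big).
\]

On the other hand, (H2) and $e_{k+1}\ge\tau-D$ imply
\[
\sum s_k\big(F(x_{k+1})-F_*\big)\ge S(\tau-D)-\frac D{2A}-b\sqrt{s_n}\,D,
\]
and (H3) implies $\sum s_k\|\xi_{k+1}\|\le\sqrt{2bSD}$. So \eqref{E1} gives
\[
X\ge S(\tau-D)-\frac D{2A}-b\sqrt{s_n}\,D-\ep\tau S-\ep\sqrt{2b\tau SD}.
\]

We compare the two bounds and divide by $S\tau$. Using \eqref{S} and $ns_n\ge s_1$, we find
\[
1\le\frac D\tau+(1+\ep)\frac D{AS\tau}+\ep+\ep\sqrt{\frac{2bD}{S\tau}}+O\Big(\frac1{n\sqrt{s_n}}\Big)+O\big(\tau^{\kappa-1/2}n^{-1/2}\big).
\]
The first error term is $O(n^{-1/2})$. The second is $O(n^{-\kappa/2})$, because $\tau>n^{-1-\kappa}$ and $\kappa\le\frac12$. Letting $n\to\infty$ and using \eqref{fail} and \eqref{S}, we contradict \eqref{choice}. This proves \eqref{rec}.

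\medskip\noindent{\bf Step III. Finite length.}
Let $\sigma=\min\{r-1,\kappa\}$. By \eqref{rec},
\[
(n')^{1+\sigma}e_{n'}\le\max\{n^{1+\sigma}e_n,\ 2^{1+\sigma}\}.
\]
Iterating the map $n\mapsto n'$ and using the monotonicity of $(e_n)$, we get $e_n=O(n^{-1-\sigma})$. By (H1),
\[
\sum_{k=n+1}^{2n}\|d_k\|\le\sqrt{ne_n/A}=O(n^{-\sigma/2}).
\]
Summing over dyadic blocks gives $\sum_{k>n}\|d_k\|=O(n^{-\sigma/2})$. In particular $(x_n)$ converges to some $x^*\in B_{R-1}$.

\medskip\noindent{\bf Step IV. Criticality.}
By (H1)--(H3), the series $\sum_ns_n\big(\|\xi_{n+1}\|^2+E_{n+1}-F(x_{n+1})\big)$ converges, whereas $\sum_ns_n=+\infty$. Hence $\xi_n\to0$ and $F(x_n)\to F_*$ along a subsequence. Passing to the limit in \eqref{W} gives
\[
F(y)\ge F_*-C_R\|y-x^*\|^2\qquad(y\in B_R).
\]
Taking $y=x^*$ and using lower semicontinuity, we obtain $F(x^*)=F_*$. The same inequality then shows that $0\in\partial F(x^*)$. Finally, $F(x_n)\le E_n\to F(x^*)$ and lower semicontinuity yield $F(x_n)\to F(x^*)$.\qed

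\end{document}
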